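# A Sharp Truncation Threshold for the Spectral Stein Gradient Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral Stein Gradient Estimator (SSGE) estimates $\nabla\log q$ from $M$ samples with $J$ kernel eigenfunctions. We determine how large $J$ can be, and how small the mean squared error at the sample points can get. We take $q$ to be the law of a bounded generator plus standard Gaussian noise, in a fixed dimension $d$. The kernel is an RBF kernel of bandwidth at least $(\log M)^{-\gamma}$ with $0<\gamma<1/4$, which covers the median heuristic. The estimation error then switches from polynomially small to polynomially large at
$$J_*=\frac1{d!}\left(\frac{(\log M)^3}{2(3d-1)\log\log M}\right)^{d/2}.$$
If $q$ is not Gaussian, the error at the best $J$ is $M^{-(b+o(1))/\sqrt{(3d-1)\log\log M}}$, where $b$ is the distance from $\mathbb R^d$ to the complex zeros of $q$. This is slower than every polynomial rate. The optimally regularized Stein gradient estimator has the same rate and the same constant. Within this class, the two estimators converge polynomially only for Gaussian $q$.

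## 1 Introduction

Inference with an implicit distribution often requires the gradient of its log density, although only samples are available. Two kernel methods obtain this gradient from Stein's identity. The Stein gradient estimator (Li & Turner, 2018) inverts the identity with a ridge penalty. SSGE (Shi et al., 2018) expands the gradient in Nyström eigenfunctions and keeps $J$ terms. In variational inference, both are evaluated at the samples used to fit them.

Shi et al. bound the error of SSGE by an estimation term that grows with $J$ and an approximation term that shrinks with $J$. Zhou et al. (2020) improve the analysis and obtain polynomial rates for both estimators. These results need the gradient to lie in the reproducing kernel Hilbert space (RKHS).

That assumption excludes every unbounded gradient when the kernel is an RBF kernel, including the gradient of the standard Gaussian. Since SSGE does well on the Gaussian in the experiments of Shi et al., the assumption may look like a technicality. One would expect a polynomial rate at least for Gaussian mixtures, whose gradients are analytic and can be estimated at nearly the rate $1/M$ by other methods.

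In this paper we show that no such rate holds for wide RBF kernels, however $J$ is chosen. For Gaussian location mixtures with compactly supported mixing law, we find the exact exponents of both error terms at the sample points. They give the optimal $J$ to first order and the optimal error with its sharp constant. For non-Gaussian $q$ we also rule out a polynomial rate for SSGE in $L^2(q)$. The obstruction comes from the derivative in Stein's identity: a combination of eigenfunctions can be small at every sample and very steep at an outermost one.

## 2 Background

We recall the two estimators and their known guarantees.

### 2.1 The Two Estimators

Let $x^1,\dots,x^M$ be i.i.d. from a density $q$ on $\mathbb R^d$, and let $g=\nabla\log q$. Write $\mathbb E_M$ for the sample average and $\|f\|_M^2=\mathbb E_M|f|^2$. Let $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$, with RKHS $\mathcal H$.

The Gram matrix $\mathbf K$ is almost surely positive definite. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_M$ and its orthonormal eigenvectors by $u_j$. SSGE is
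$$\hat g_J=\sum_{j\le J}\hat\beta_j\hat\psi_j,\qquad \hat\psi_j=\frac{\sqrt M}{\lambda_j}\sum_m u_{jm}k(\cdot,x^m),\qquad \hat\beta_j=-\mathbb E_M\nabla\hat\psi_j .$$

The Stein gradient estimator with ridge $\eta>0$ returns the rows of $-(\mathbf K+\eta I)^{-1}\mathbf H$, where row $l$ of $\mathbf H$ is $\sum_m\nabla_{x^m}k(x^m,x^l)$. Expanding in the $u_j$ shows that these rows are the values at the samples of
$$\hat g^{\rm St}_\eta=\sum_{j\le M}\frac{\lambda_j}{\lambda_j+\eta}\,\hat\beta_j\hat\psi_j.\tag{1}$$

### 2.2 Known Error Bounds

Theorem 2 of Shi et al. (2018) bounds the $L^2(q)$ error of SSGE in terms of population eigenvalues, their gaps, and the norms $\|g_i\|_{\mathcal H}$. Zhou et al. (2020) remove the gaps. If each $g_i$ is the image of an element of $\mathcal H$ under the $r$-th power of the kernel integral operator, they obtain squared error $O_p(M^{-(2r+1)/(2r+2)})$ for SSGE.

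## 3 Main Results

We first split the error at the sample points into two terms, and then evaluate each of them.

### 3.1 Error Decomposition

The $\hat\psi_j$ form an orthonormal basis for $\|\cdot\|_M$. With $\bar\beta_j=\mathbb E_M[g\hat\psi_j]$, we have exactly
$$\|\hat g_J-g\|_M^2=\underbrace{\sum_{j\le J}|\hat\beta_j-\bar\beta_j|^2}_{\mathrm{Est}(J)}+\underbrace{\sum_{j>J}|\bar\beta_j|^2}_{\mathrm{App}(J)}.\tag{2}$$
The estimation error $\mathrm{Est}$ is nondecreasing in $J$, and the approximation error $\mathrm{App}$ is nonincreasing.

Let $V_J=\mathrm{span}(\hat\psi_1,\dots,\hat\psi_J)$, and let $S(f)=\mathbb E_M[\nabla f+gf]$ be the residual of Stein's identity on the sample. Since $\hat\beta_j-\bar\beta_j=-S(\hat\psi_j)$,
$$\sup_{f\in V_J}\frac{|S(f)|^2}{\|f\|_M^2}\le\mathrm{Est}(J)\le d\sup_{f\in V_J}\frac{|S(f)|^2}{\|f\|_M^2},\qquad \mathrm{App}(J)=\min_{f\in V_J^d}\|f-g\|_M^2.\tag{3}$$

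### 3.2 Theoretical Results

**Assumption 1.** $q$ is the density of $\theta+\xi$, where $\theta\sim\nu$ and $\xi\sim\mathcal N(0,I_d)$ are independent and $|\theta|\le B$. Both $d$ and $\nu$ are fixed as $M\to\infty$.

**Assumption 2.** $\sigma\ge(\log M)^{-\gamma}$ for a fixed $\gamma\in(0,1/4)$.

In Assumption 1, $\theta$ may be the output of any bounded generator. Other isotropic noise levels follow by rescaling. The median heuristic converges to a positive constant, so it satisfies Assumption 2 with probability tending to one.

The density $q$ extends to an entire function on $\mathbb C^d$. Put
$$b=\inf\{|\operatorname{Im}z|:z\in\mathbb C^d,\ q(z)=0\}.$$
Then $b>0$, and $b$ is finite unless $q$ is Gaussian (Lemma 9). Define
$$n_*=\frac{(\log M)^{3/2}}{\sqrt{2(3d-1)\log\log M}},\qquad J_*=\frac{n_*^d}{d!},\qquad J(t)=\lceil t^dJ_*\rceil .$$
Below, $o_p(1)$ denotes a term whose supremum in absolute value over all bandwidths in Assumption 2 tends to zero in probability. The bandwidth may therefore depend on the data and on $q$.

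**Theorem 1** (Estimation Error, proof in Appendix B). *Under Assumptions 1 and 2, for every fixed $t>0$,*
$$\mathrm{Est}(J(t))=M^{\,t-1+o_p(1)}.$$

By monotonicity, the error diverges simultaneously for all $J\ge(1+\varepsilon)J_*$. This happens even when $q$ is Gaussian.

**Theorem 2** (Approximation Error, proof in Appendix C). *Under Assumptions 1 and 2, if $q$ is not Gaussian, then for every fixed $t>0$,*
$$\mathrm{App}(J(t))=M^{-(bt+o_p(1))/\sqrt{(3d-1)\log\log M}}.$$

**Theorem 3** (Optimal Error, proof in Appendix D). *Under Assumptions 1 and 2, if $q$ is not Gaussian, then both $\min_J\|\hat g_J-g\|_M^2$ and $\inf_{\eta>0}\|\hat g^{\rm St}_\eta-g\|_M^2$ are*
$$M^{-(b+o_p(1))/\sqrt{(3d-1)\log\log M}},$$
*and every minimizing $J$ is $(1+o_p(1))J_*$. If $q$ is Gaussian, both errors are at most $M^{-1+o_p(1)}$.*

The obstruction carries over to the loss studied by Shi et al. We do not claim that the next bound is sharp.

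**Corollary 1** (Out-of-Sample Error, proof in Appendix D). *Under Assumptions 1 and 2, if $q$ is not Gaussian, then*
$$\min_J\int|\hat g_J-g|^2q\ \ge\ M^{-(2b+o_p(1))/\sqrt{(3d-1)\log\log M}}.$$

**Hyperparameter Selection.** The threshold $J_*$ depends on neither $\nu$ nor $\sigma$. For non-Gaussian $q$, the deterministic choice $J(1-\varepsilon)$ attains the optimal exponent up to the factor $1-\varepsilon$. At a fixed bandwidth, Lemma 8 gives
$$\lambda_{J(1)}/M=\exp\{-(\tfrac12+o_p(1))\,n_*\log\log M\}.$$
Cutoffs that are powers of $M$, as in the existing theory, thus retain only $o_p(J_*)$ eigenfunctions.

## 4 Related Work

**Gradient Estimation for Gaussian Mixtures.** By Tweedie's formula, this problem is equivalent to empirical Bayes denoising. With known noise level, nonparametric maximum likelihood has error $(\log M)^{O(1)}/M$ at the sample points (Jiang & Zhang, 2009; Saha & Guntuboyina, 2020; Soloff et al., 2025). Liu (2026) shows that the minimax rate for sub-Gaussian mixing laws is $(\log M)^{d+1}/M$. The slow rate in Theorem 3 is therefore a property of the two estimators.

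**Inefficiency of Score Matching.** Koehler et al. (2023) relate its asymptotic efficiency to isoperimetry. The closest negative result that we know is due to Miyatake (2026). For one-dimensional polynomial score matching and non-Gaussian laws comparable to the Gaussian, he shows that the asymptotic $L^2(q)$ variance grows exponentially along a subsequence of degrees. There the sample size tends to infinity at each fixed degree, and no lower bound is given for a growing degree. Our bounds cover every truncation level and have matching upper bounds at the sample points.

**Polynomials Bounded on a Point Set.** Polynomials bounded at equispaced points can be exponentially large near the endpoints (Coppersmith & Rivlin, 1992). This limits stable approximation of analytic functions (Platte et al., 2011). Adcock et al. (2019) treat other nodes on an interval, and Xu & Zhang (2024) treat random nodes. Lemma 6 adapts a device from this literature: a Chebyshev polynomial is combined with zeros at the outermost nodes. The vanishing weight in Lemma 4 comes from the theory of incomplete polynomials (Lorentz, 1977).

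**RBF Kernels and Polynomials.** The link between RBF eigenspaces and polynomials is well known in the flat limit (Barthelmé & Usevich, 2021). Belkin (2018) bounds eigenvalues through approximation theory. Lemmas 7 and 8 are versions of these ideas for a growing degree on a growing domain.

## 5 Examples

**The Standard Gaussian.** For $d=1$ this is the toy problem of Shi et al. A suitable $J$ gives error at most $M^{-1+o_p(1)}$ at the sample points. The error diverges once $J$ exceeds $(\log M)^{3/2}/(2\sqrt{\log\log M})$ by any fixed factor greater than one.

**Two Components.** For $q=\frac12\mathcal N(\theta,I)+\frac12\mathcal N(-\theta,I)$, the zeros of $q$ are those of $\cosh(\theta\cdot z)$. Hence $b=\pi/(2|\theta|)$. In one dimension with $\theta=1$, the gradient is $\tanh x-x$, and the best error of either estimator is
$$M^{-(\pi+o_p(1))/\sqrt{8\log\log M}}.$$

## 6 Discussion

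**Connection to the Runge Phenomenon.** Here is an informal account of the threshold. Write $L=\log M$. The samples roughly fill a ball of radius $R=\sqrt{2L}$, on which $V_J$ behaves like the polynomials of degree $n$, where $n^d/d!=J$. For $n$ near $L^{3/2}$, these have about $n^d/R\approx L^{(3d-1)/2}$ degrees of freedom at the edge of the sample. The same number of samples occupies an outer shell of thickness $\frac{3d-1}{2}(\log L)/R$.

A polynomial can vanish at the samples in this shell while its amplitude grows across the shell by the Chebyshev factor $M^{n/2n_*}$. The norm $\|\cdot\|_M$ does not see this growth, but the derivative in $S$ does.

**Connection to Regression.** Suppose the values $g(x^m)$ were observed with independent standard Gaussian noise. Least squares on $V_J$ would then have expected estimation error $dJ/M$ for every $J$, with no threshold. For regression on bounded domains, Lin & Reimherr (2025) obtain minimax rates with a fixed RBF bandwidth under eigenfunction conditions.

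**Limitations.** The results are asymptotic, and the $o_p(1)$ terms in our proofs decay slowly. They do not cover narrower kernels or clipped estimators. They also give no lower bound for a single average of the estimated gradients, such as an entropy gradient, in which errors may cancel.

## 7 Conclusion

For bounded generators with Gaussian noise and wide RBF kernels, SSGE is stable at the sample points up to $J_*$ eigenfunctions and unstable beyond. This fixes its best error there, and that of the Stein gradient estimator. Outside the Gaussian case, a polynomial rate requires a narrower bandwidth, another kernel, or a modified estimator.

# Appendix

Throughout, $M$ is large, and
$$L=\log M,\quad \ell=\log L,\quad R=\sqrt{2L},\quad R_+=R+B+1,\quad a=\tfrac{3d-1}2,\quad \kappa=\lceil L/\ell^2\rceil .$$
The definition of $n_*$ gives
$$n_*\sqrt{a\ell/L}=\frac L2,\qquad \Omega:=\frac{n_*}R=\frac{L}{2\sqrt{(3d-1)\ell}}.\tag{4}$$

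We write $\mathcal P_t$ for the real polynomials of total degree at most $tn_*$, $\mathbb B(r)$ for the closed ball of radius $r$ about the origin, and $q(A)$ for the probability of a set $A$. "Whp" means with probability tending to one. A quantity is *negligible* if it is $O(M^{-K})$ for every $K$. Constants may depend on $d,\nu,\gamma$ and on fixed parameters such as $t,\varepsilon,\delta$, but never on $\sigma$.

We use five classical facts. In (F1), (F2) and (F4), $P$ is a polynomial of degree at most $n$.

- **(F1)** On a ball of radius $r$, $\sup|\nabla P|\le(2n^2/r)\sup|P|$ (Wilhelmsen, 1974).
- **(F2)** If $P$ is univariate, possibly complex, and $|P|\le1$ on $[-1,1]$, then $|P(z)|\le|z+\sqrt{z^2-1}|^n$, with the branch of modulus at least one (Borwein & Erdélyi, 1995). Applied along diameters, this shows that enlarging a ball from radius $r_1$ to $r$ multiplies $\sup|P|$ by at most $\exp(n\sqrt{r^2-r_1^2}/r_1)$.
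- **(F3)** A trigonometric polynomial $T$ of degree at most $n$ satisfies $\sup|T'|\le n\sup|T|$ (Borwein & Erdélyi, 1995).
- **(F4)** If $\sup|P|=1$ on a ball in $\mathbb R^d$, then $\{|P|\le\zeta^n\}$ fills at most a fraction $4d\zeta$ of that ball (Brudnyi & Ganzburg, 1973).
- **(F5)** Let a function be holomorphic and bounded by $A$ inside the ellipse with foci $\pm1$ and semi-minor axis $\sinh\beta$. On $[-1,1]$ it is within $2Ae^{-n\beta}/(e^\beta-1)$ of its Chebyshev series truncated at degree $n$ (Trefethen, 2013, Theorem 8.2).

## A Polynomials on the Sample

The kernel plays no role in this section. This is why the results are uniform in the bandwidth.

Write $q(x)=(2\pi)^{-d/2}e^{-|x|^2/2}F(x)$, where $F(z)=\int e^{\theta\cdot z-|\theta|^2/2}d\nu(\theta)$. Let $\bar\theta=\nabla F/F$. On $\mathbb R^d$ we have $|\bar\theta|\le B$ and $g(x)=\bar\theta(x)-x$.

**Lemma 1.**

*(a) $(2\pi)^{-d/2}e^{-(|x|+B)^2/2}\le q(x)\le e^{-(|x|-B)_+^2/2}$. In particular, $|\log(Mq(x))|=O(\ell)$ implies $|x|=R+O(1)$.*

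*(b) For all $x,y$, we have $q(y)\ge q(x)\exp\{(|g(x)|^2-|y-\bar\theta(x)|^2)/2\}$.*

*(c) Let $|z|\ge2B+2$, $v=z/|z|$, $0\le s\le|z|$, and $H=\{y:v\cdot y>|z|-s/|z|\}$. Then $\sup_Hq\le Ce^sq(z)$ and $q(H)\le Ce^sq(z)/|z|$.*

*Proof.* Part (a) follows from $|\theta|\le B$. Part (b) is the tangent inequality at $x$ for the convex function $\log F$.

For (c), fix $\theta$ and put $r=|z|-v\cdot\theta$. The distance from $\theta$ to $H$ is $r'=r-s/|z|\ge|z|/2$. Moreover,
$$e^{-r'^2/2}\le e^{s+B}e^{-r^2/2}\le e^{s+B+B^2/2}e^{-|z-\theta|^2/2}.$$
On $H$, the law $\mathcal N(\theta,I)$ has density at most $e^{-r'^2/2}$ and mass at most $e^{-r'^2/2}/r'$. Integrate over $\nu$. ∎

For a fixed small $\varepsilon>0$, define
$$p_0=L^{1-d/2-\varepsilon}/M,\qquad p_1=L^{6d+1}/M,\qquad D=\{q>p_1\}.$$
By Lemma 1(a), $\mathbb B(R-C)\subset D\subset\mathbb B(R_+)$. Splitting the integral at radius $2R$ gives
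$$q(D^c)\le\int\min(q,p_1)\le L^{O(1)}/M.\tag{5}$$

**Lemma 2.** *Whp the following hold.*

*(i) All samples lie in $\mathbb B(R_+)$, and at most $\exp(L^{9/10})$ lie outside $\mathbb B(R(1-2L^{-1/5}))$.*

*(ii) $p_0\le\min_mq(x^m)\le L^{2\varepsilon}p_0$.*

*(iii) Every cube $A\subset D$ of the grid of side $L^{-6}$ contains at least $Mq(A)/2$ samples.*

*Proof.* By Gaussian tail bounds, the expected numbers of samples outside the two balls in (i) are $o(1)$ and $\exp(O(L^{4/5}))$. Markov's inequality gives (i).

The radial derivative of $\log q$ lies within $B$ of $-|x|$. If $|\log(Mp)|=O(\ell)$, the set $\{q\le p\}$ therefore meets each ray in a half-line starting at radius $R+O(1)$. Polar integration gives $q(\{q\le p\})\asymp pR^{d-2}$. So the expected numbers of samples below the two levels in (ii) have orders $L^{-\varepsilon}$ and $L^{\varepsilon}$. This proves (ii).

In (iii) there are $L^{O(1)}$ cubes, each with $Mq(A)\ge L$. By Chernoff's bound, each fails with probability at most $e^{-L/8}$. ∎

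In particular, whp $|g|\le2R$ at every sample.

**Lemma 3.** *Whp, for every polynomial $P$ of degree at most $L^2$ and every $x\in D$,*
$$q(x)\big(|P(x)|+|\nabla P(x)|\big)^2\le L^{O(1)}\min\Big(\|P\|_M^2,\ \int_DP^2q\Big).$$
*The bound by the integral is deterministic.*

*Proof.* The ball $U$ with center $\bar\theta(x)$ and radius $\max(|g(x)|,1)$ contains $x$. If $|g(x)|\ge1$, then $q\ge q(x)$ on $U$ by Lemma 1(b). Otherwise $U\subset\mathbb B(B+1)$, where $q$ is bounded below. In both cases $U\subset D$ and $q\ge cq(x)$ on $U$.

Let $W=\sup_U|P|$. By (F1), $|\nabla P|\le2L^4W$ on $U$. Hence $|P|\ge W/2$ on a ball of radius $L^{-4}/8$ inside $U$, and this ball contains a grid cube. By Lemma 2(iii), both quantities in the minimum are at least $cW^2L^{-6d}q(x)$. ∎

As consequences, $\int_DP^2q\le L^{O(1)}\|P\|_M^2$ and $\sup_D|P|\le M^{1/2+o(1)}\|P\|_M$.

**Lemma 4.** *Fix $t,\delta>0$. Whp, every $P\in\mathcal P_t$ satisfies*
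$$\max_m|\nabla P(x^m)|\le M^{(1+t)/2+\delta}\|P\|_M.$$

*Proof.* Lemma 3 handles the samples in $D$. By Lemma 2(ii), any other sample $x$ has $p_0\le q(x)\le p_1$. For such an $x$, set
$$r=|g(x)|=R+O(1),\quad s=(a+3\varepsilon)\ell,\quad r_0^2=r^2-2s,\quad r_1^2=r_0^2-1.$$
Let $U,U_0,U_1$ be the balls with center $\bar\theta(x)$ and radii $r,r_0,r_1$. Then $x\in U$, and $q\ge e^sp_0$ on $U_0$ by Lemma 1(b).

*Step 1: the samples cover $U_0$.* Let $N=\lfloor tn_*\rfloor+2\kappa$. Map the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ onto $U_0$ by
$$\Pi(u)=\bar\theta(x)+r_0(u_1,\dots,u_d).$$
Cover the sphere by $O(N^d)$ caps of geodesic radius $1/(4N)$. Call a cap *relevant* if it meets $\{|u_{d+1}|\ge\kappa/(4N)\}$.

On a relevant cap, $\Pi$ is injective and has Jacobian $r_0^d|u_{d+1}|\ge r_0^d\kappa/(8N)$. Therefore
$$Mq(\Pi(\text{cap}))\ge cMe^sp_0\,r_0^d\,\kappa N^{-d-1}\ge c\,\ell^{-2}L^{a+2-3(d+1)/2+2\varepsilon}=c\,\ell^{-2}L^{2\varepsilon}.$$
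Given $x^m=x$, the image of every relevant cap thus contains another sample, except with probability $L^{O(1)}\exp(-L^\varepsilon)$. Sum over $m$ and use (5). Whp this covering property holds for every sample outside $D$.

*Step 2: a bound on $U_1$.* For $P\ne0$, let $G(u)=P(\Pi(u))\,u_{d+1}^{2\kappa}$. Let $W=\max_{\mathbb S^d}|G|$ be attained at $u^*$. On each great circle, $G$ is a trigonometric polynomial of degree at most $N$.

On a meridian through $u^*$, $G$ vanishes to order $2\kappa$ at the equator. If $\alpha$ is the latitude of $u^*$, Taylor's theorem and (F3) give
$$W\le W(N|\alpha|)^{2\kappa}/(2\kappa)!.$$
Thus $|\alpha|\ge2\kappa/(eN)$, so $|u^*_{d+1}|\ge\kappa/(4N)$ and $u^*$ lies in a relevant cap. By (F3), $|G|\ge W/2$ on that cap. Step 1 now gives
$$W\le2\max_m|P(x^m)|\le2\sqrt M\|P\|_M.$$
Above $U_1$ we have $u_{d+1}^2\ge r_0^{-2}$. Hence $\sup_{U_1}|P|\le r_0^{2\kappa}W\le M^{1/2+o(1)}\|P\|_M$.

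*Step 3: extension to $U$.* By (F2) and (4), passing from $U_1$ to $U$ costs at most the factor
$$\exp\big(tn_*\sqrt{2s+1}/r_1\big)=M^{(t/2)\sqrt{1+3\varepsilon/a}+o(1)}.$$
Apply (F1) on $U$ and take $\varepsilon$ small. ∎

**Lemma 5.** *Fix $t,\delta>0$. Whp, every $P\in\mathcal P_t$ satisfies $|S(P)|\le M^{(t-1)/2+\delta}\|P\|_M$.*

*Proof.* Let $w=(1-p_1/q)_+$. The function $wq=(q-p_1)_+$ is Lipschitz and compactly supported, with gradient $1_Dqg$ almost everywhere. Integration by parts shows that
$$\mathcal TP=w\nabla P+1_DgP$$
has mean zero under $q$.

Let $(P_j)$ be a basis of $\mathcal P_t$ that is orthonormal for the measure $1_Dq\,dx$. It has $L^{O(1)}$ elements, and Lemma 3 gives $\int|\mathcal TP_j|^2q\le L^{O(1)}$. So $\sum_j|\mathbb E_M\mathcal TP_j|^2$ has expectation at most $L^{O(1)}/M$. By Markov's inequality, Cauchy–Schwarz and Lemma 3, whp
$$|\mathbb E_M\mathcal TP|\le L^{O(1)}M^{-1/2}\|P\|_M\quad\text{for all }P\in\mathcal P_t.$$

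Since $1_{D^c}\le1-w$, the remainder satisfies
$$|S(P)-\mathbb E_M\mathcal TP|\le\mathbb E_M[1-w]\cdot\max_m\big(|\nabla P(x^m)|+2R|P(x^m)|\big).$$
By (5) and Markov's inequality, the first factor is at most $L^{O(1)}/M$ whp. Bound the second by Lemma 4 with $\delta/2$ and by $|P(x^m)|\le\sqrt M\|P\|_M$. ∎

The next lemma shows that the exponents in Lemmas 4 and 5 are attained.

**Lemma 6.** *Fix $t,\delta>0$. Whp there are $P\in\mathcal P_t$ and an index $m_0$ such that*
$$P(x^{m_0})=0,\qquad\partial_1P(x^{m_0})\ge M^{t/2-\delta},\qquad\sum_{m\ne m_0}\big(|P(x^m)|+|\nabla P(x^m)|\big)\le M^\delta.$$

*Proof.* Take $\varepsilon<1/4$ and $s=(a-3\varepsilon)\ell$. Let $\Gamma$ consist of the points $z\in L^{-1}\mathbb Z^d$ with $p_0/2\le q(z)\le2L^{2\varepsilon}p_0$. These have $|z|=R+O(1)$, so $|\Gamma|\le L^{O(1)}$. For $z\in\Gamma$, let $H_z$ be the half-space in Lemma 1(c). On it $q\le L^{O(1)}/M$, and
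$$Mq(H_z)\le CL^{a-3\varepsilon}L^{1-d/2+\varepsilon}L^{-1/2}=CL^{d-2\varepsilon}.$$

*Step 1: isolating one sample.* By Chernoff's bound, whp every $H_z$ contains at most $L^{d-\varepsilon}$ samples. This is less than $\binom{\kappa+d}d$, the dimension of the polynomials of degree at most $\kappa$.

For each $z$ and $m$, choose a polynomial $Z_{z,m}$ of degree at most $\kappa$ that vanishes at all samples in $H_z$ other than $x^m$ and satisfies $\sup_{\mathbb B(2R)}|Z_{z,m}|=1$. Choose it as a measurable function of the samples other than $x^m$, and set it to $1$ if none exists.

Let $\zeta=\exp(-\ell^{3/2})$. Conditioning on the other samples and using (F4),
$$\Pr\big(x^m\in H_z\cap\mathbb B(2R),\ |Z_{z,m}(x^m)|\le\zeta^\kappa\big)\le L^{O(1)}\zeta/M.$$
The sum over $z$ and $m$ tends to zero, so whp none of these events occurs. Note that $\zeta^\kappa=M^{-o(1)}$.

*Step 2: the construction.* Let $x=x^{m_0}$ be a sample of least density, and let $z$ be a nearest point of $L^{-1}\mathbb Z^d$. Since $|\log q(z)-\log q(x)|=O(R/L)$, Lemma 2(ii) gives $z\in\Gamma$. Put $v=z/|z|$ and $u=|z|-s/|z|$. Then $v\cdot x-u=(1+o(1))s/R$, so $x\in H_z$.

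Let $A(y)$ be the affine function of $v\cdot y$ that equals $-1$ when $v\cdot y=-R_+$ and $1$ when $v\cdot y=u$. Then
$$A(x)=1+(1+o(1))\frac{s}{2L}.$$
Set $h=\lceil L^{5/4}\rceil$ and $n=\lfloor tn_*\rfloor-h-2\kappa-1=(t-o(1))n_*$. With $T_n$ the Chebyshev polynomial, define
$$P(y)=(y_1-x_1)\,Z_{z,m_0}(y)^2\,T_n(A(y))\Big(\frac{1+A(y)}2\Big)^h.$$
Then $P\in\mathcal P_t$ and $P(x)=0$. By (4),
$$\partial_1P(x)\ge\tfrac12\zeta^{2\kappa}\exp\big(n\operatorname{arccosh}A(x)\big)=M^{(t/2)\sqrt{1-3\varepsilon/a}+o(1)}.$$
This is at least $M^{t/2-\delta}$ when $\varepsilon$ is small.

*Step 3: the other samples.* Both $P$ and $\nabla P$ vanish at the other samples in $H_z$. At a sample $y\notin H_z$ we have $|A(y)|\le1$, so (F1) gives
$$|P(y)|+|\nabla P(y)|\le L^{O(1)}\Big(\frac{1+A(y)}2\Big)^{h-1}.$$
If $|y|\le R(1-2L^{-1/5})$, then $(1+A(y))/2\le1-L^{-1/5}/2$, and the right side is negligible. By Lemma 2(i) only $M^{o(1)}$ samples remain, and each contributes at most $L^{O(1)}$. ∎

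## B Estimation Error

Put $Q=(\sigma\sqrt{n_*}/R)^{n_*}$. Under Assumption 2, $\sigma\sqrt{n_*}/R\ge L^{1/4-\gamma-o(1)}\to\infty$. So, uniformly in $\sigma$, both $e^{O(n_*)}$ and $M^{O(1)}$ are $Q^{o(1)}$, and $Q^{-c}$ is negligible for every fixed $c>0$.

**Lemma 7.** *Fix $t>0$.*

*(a) Let $f\in\mathcal H$, and let $P$ be its Taylor polynomial of degree $\lfloor tn_*\rfloor$ at $0$. On $\mathbb B(2R)$,*
$$|f-P|+|\nabla(f-P)|\le Q^{-t+o(1)}\|f\|_{\mathcal H}.$$

*(b) There is a function $\chi$ such that $|\chi-1|+|\nabla\chi|$ is negligible on $\mathbb B(2R)$ and, for all $P\in\mathcal P_t$,*
$$\|\chi P\|_{\mathcal H}\le Q^{t+o(1)}\sup_{\mathbb B(R/2)}|P|.$$

*Proof.* (a) For unit vectors $v_1,\dots,v_j$, the functional $f\mapsto\partial_{v_1}\cdots\partial_{v_j}f(x)$ on $\mathcal H$ has squared norm $\mathbb E\prod_i(v_i\cdot\omega)^2$, where $\omega\sim\mathcal N(0,\sigma^{-2}I)$. By Hölder's inequality this is at most $\sigma^{-2j}2^jj!$. With $n=\lfloor tn_*\rfloor$, Taylor's theorem bounds both remainders by
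$$L^{O(1)}\big(CR/(\sigma\sqrt n)\big)^{n+1}\|f\|_{\mathcal H}=Q^{-t+o(1)}\|f\|_{\mathcal H}.$$

(b) Let $w=|x|^2/2\sigma^2$ and $j_0=\lceil L^{5/4+\gamma}\rceil$, and define
$$\chi=e^{-w}\sum_{j\le j_0}\frac{w^j}{j!}.$$
On $\mathbb B(2R)$ we have $w\le4L^{1+2\gamma}=o(j_0)$. So $1-\chi$ and $|d\chi/dw|$ are at most $e^{-j_0}$ there, while $|\nabla w|\le L^{O(1)}$. This gives the first claim.

The functions $e^{-w}(x/\sigma)^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Hence, for $|\alpha|\le tn_*$,
$$\|\chi x^\alpha\|_{\mathcal H}\le\sigma^{|\alpha|}\sum_{|\beta|\le j_0}\frac{\sqrt{(\alpha+2\beta)!}}{2^{|\beta|}\beta!}\le e^{d}\sigma^{|\alpha|}(Cn_*)^{|\alpha|/2+j_0}\le e^{O(n_*)}(\sigma\sqrt{n_*})^{|\alpha|}.$$
The last step uses $j_0\log n_*=o(n_*)$.

Suppose $|P|\le1$ on $\mathbb B(R/2)$. Applying (F2) in each variable bounds $P$ by $e^{O(n_*)}$ on the polydisc of radius $R/(2\sqrt d)$. By Cauchy's estimate, the coefficient of $x^\alpha$ is at most $e^{O(n_*)}R^{-|\alpha|}$ in absolute value. Summing over $\alpha$ finishes the proof. ∎

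The operator $f\mapsto M^{-1}\sum_mf(x^m)k(\cdot,x^m)$ on $\mathcal H$ has quadratic form $\|f\|_M^2$. Its nonzero eigenvalues are $\hat\mu_j=\lambda_j/M$, with orthonormal eigenfunctions $\hat\mu_j^{1/2}\hat\psi_j$.

**Lemma 8.** *Fix $0<t<t'$. Then (a) holds, and (b) and (c) hold whp, uniformly in $\sigma$.*

*(a) $\hat\mu_{J(t)}=Q^{-2t+o_p(1)}$.*

*(b) For each $f\in V_{J(t)}$ with $\|f\|_M\le1$, there is $P\in\mathcal P_{t'}$ such that $|f-P|+|\nabla(f-P)|$ is negligible on $\mathbb B(2R)$.*

*(c) For each $P\in\mathcal P_t$ with $\|P\|_M\le1$, there is $f\in V_{J(t')}$ such that $|f-P|+|\nabla(f-P)|$ is negligible at every sample.*

*Proof.* (a) We use the Courant–Fischer principle and $\dim\mathcal P_s=(s^d+o(1))J_*$.

For $s<t$, the functions whose Taylor polynomial of degree $\lfloor sn_*\rfloor$ vanishes form a subspace of codimension less than $J(t)$. On it, $\|f\|_M\le Q^{-s+o(1)}\|f\|_{\mathcal H}$ by Lemma 7(a).

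For $s>t$, the space $\chi\mathcal P_s$ has dimension at least $J(t)$. On it, Lemmas 3 and 7(b) give
$$\|\chi P\|_M\ge\tfrac12\|P\|_M\ge M^{-1}\sup_{\mathbb B(R/2)}|P|\ge Q^{-s-o(1)}\|\chi P\|_{\mathcal H}.$$
Let $s\to t$ from each side.

(b) We have $\|f\|_{\mathcal H}\le\hat\mu_{J(t)}^{-1/2}$. Apply part (a) and Lemma 7(a) with $t'$.

(c) Let $f$ be the $\mathcal H$-orthogonal projection of $\chi P$ onto $V_{J(t')}$, and let $r=\chi P-f$. By Lemmas 3 and 7(b) and part (a),
$$\|r\|_{\mathcal H}\le Q^{t+o(1)},\qquad\|r\|_M\le\hat\mu_{J(t')}^{1/2}\|r\|_{\mathcal H}\le Q^{t-t'+o_p(1)}.$$
By Lemma 7(a), some $\tilde r\in\mathcal P_{t'}$ is within $Q^{t-t'+o(1)}$ of $r$ in value and gradient on $\mathbb B(2R)$. So $\|\tilde r\|_M$ is negligible. By Lemma 4, $\tilde r$ and $\nabla\tilde r$ are negligible at every sample, and hence so are $r$ and $\nabla r$.

Lemma 4 also bounds $P$ and $\nabla P$ by $M^{O(1)}$ at the samples. Thus $(\chi-1)P$ and its gradient are negligible there too. ∎

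**Proof of Theorem 1.** Fix $t'>t$ and $\delta>0$. By Lemmas 8(b) and 5, whp every $f\in V_{J(t)}$ satisfies $|S(f)|\le2M^{(t'-1)/2+\delta}\|f\|_M$. With (3), this gives the upper bound as $t'\downarrow t$ and $\delta\downarrow0$.

For the lower bound, fix $0<t_0<t$ and $0<\delta<\min(t_0/4,1/2)$. The polynomial $P\in\mathcal P_{t_0}$ from Lemma 6 satisfies
$$\|P\|_M\le M^{-1/2+\delta},\qquad|S(P)|\ge M^{-1}\big(M^{t_0/2-\delta}-2RM^\delta\big)\ge\tfrac12M^{t_0/2-1-\delta}.$$
By Lemma 8(c), some $f\in V_{J(t)}$ satisfies the same bounds up to negligible terms. So (3) gives $\mathrm{Est}(J(t))\ge cM^{t_0-1-4\delta}$ whp. Let $t_0\uparrow t$ and $\delta\downarrow0$. ∎

## C Approximation Error

**Lemma 9.** *We have $b>0$, and $b<\infty$ unless $\nu$ is a point mass. For each $b'<b$, the function $\bar\theta$ is holomorphic and bounded on $\{|\operatorname{Im}z|\le b'\}$.*

*Proof.* The zeros of $q$ are those of $F$. If $B|\operatorname{Im}z|<\pi/2$, then $\operatorname{Re}F(z)>0$, so $b>0$.

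Suppose $F$ has no zeros. For each real $v$, the function $\tau\mapsto F(\tau v)$ has exponential type, so its logarithm is affine by Hadamard's theorem. The second derivative of that logarithm at $0$ is the variance of $v\cdot\theta$ under a law equivalent to $\nu$. Hence $\nu$ is a point mass.

For the last claim, take $b'<b''<b$ and a real $x$. On the complex ball $|w|\le b''$, the function $F(x+w)/F(x)$ has no zeros. Its logarithm vanishes at $0$ and has real part at most $Bb''$. The Borel–Carathéodory inequality on complex lines through $0$, followed by Cauchy's estimate, bounds the gradient of this logarithm on $|w|\le b'$. The bound does not depend on $x$. ∎

**Lemma 10.** *Fix $t>0$ and $0<b'<b$. There is $P\in\mathcal P_t^d$ with $\sup_{\mathbb B(R_+)}|P-g|\le e^{-(b't-o(1))\Omega}$.*

*Proof.* Fix $b''\in(b',b)$ and let $f(x)=\bar\theta(x)e^{-|x|^2/R_+^2}$. By Lemma 9 we may shift the Fourier integral of $f$ by $-ib''\omega/|\omega|$. This gives $|\hat f(\omega)|\le CR_+^de^{-b''|\omega|}$.

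Define $\beta$ by $R_+\sinh\beta=b'$, and let $n=\lfloor tn_*\rfloor-2\lceil L\rceil$. Apply (F5) to $\tau\mapsto e^{iR_+|\omega|\tau}$. On $\mathbb B(R_+)$, the function $e^{i\omega\cdot x}$ is then within $2\beta^{-1}e^{b'|\omega|-n\beta}$ of a polynomial of degree $n$. Insert these polynomials in the Fourier inversion formula and take real parts. This approximates $f$ within $L^{O(1)}e^{-n\beta}$.

Multiply by the Taylor polynomial of $e^{|x|^2/R_+^2}$ of degree $2\lceil L\rceil$, whose error on the ball is at most $1/M$. Then subtract $x$. The claim follows from $n\beta=(b't+o(1))\Omega$ and $\Omega=o(L)$. ∎

**Lemma 11.** *Suppose $b<\infty$, and fix $t,\delta>0$. Whp, every $P\in\mathcal P_t^d$ satisfies*
$$\min\Big(\|P-g\|_M^2,\ \int_D|P-g|^2q\Big)\ge e^{-2(bt+\delta)\Omega}.$$

*Proof.* Let $\|\cdot\|$ be either of the two norms. We may assume $\|P-g\|\le1$. Then $\|P\|\le3R$, and Lemma 3 gives $\sup_D|P|\le M$.

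By Lemma 10, some $P_g\in\mathcal P_{3t}^d$ is within $e^{-2bt\Omega}$ of $g$ on $\mathbb B(R_+)$. Apply Lemma 3 to $P-P_g$ on $\mathbb B(2\ell)$, where $q\ge e^{-O(\ell^2)}$. We obtain
$$E:=\sup_{\mathbb B(2\ell)}|P-g|\le e^{O(\ell^2)}\big(\|P-g\|+e^{-2bt\Omega}\big).\tag{6}$$

To bound $E$ from below, choose a zero $x_0+ib'v$ of $F$, with $x_0$ real, $v$ a real unit vector, and $b\le b'<\min(2b,\,b+\delta/t)$. The function $f(\tau)=F(x_0+\tau v)$ is positive on $\mathbb R$, so its zero at $ib'$ has finite order $p$. Define the entire function
$$\Phi(\tau)=\frac{\big(v\cdot P(x_0+\tau v)+v\cdot x_0+\tau\big)f(\tau)-f'(\tau)}{(\tau-ib')^{p-1}}.$$
The value $\Phi(ib')$ is a nonzero constant that depends on neither $P$ nor $M$. For real $\tau$, the numerator equals $f(\tau)\,v\cdot(P-g)(x_0+\tau v)$. For all complex $\tau$ we have $|f(\tau)|+|f'(\tau)|\le Ce^{B|\tau|}$.

Choose $\rho=R-O(1)$ so that $x_0+[-\rho,\rho]v\subset D$, and let
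$$G(\tau)=\log\big|\tau/\rho+\sqrt{\tau^2/\rho^2-1}\big|\ge0.$$
The function $\log|\Phi|-tn_*G$ is subharmonic in the upper half-disc of radius $\ell$. It is at most $\log E+O(\ell)$ on the diameter. By (F2) it is at most $2L$ on the arc.

The harmonic measure of the arc at $ib'$ is $w=(4/\pi)\arctan(b'/\ell)=O(1/\ell)$. Also $G(ib')\le b'/\rho$. Therefore
$$-O(1)-tn_*b'/\rho\le(1-w)\log E+O(\ell)+2wL.$$
Since $L/\ell=o(\Omega)$, this gives $E\ge e^{-(b't+o(1))\Omega}$. Combine this with (6). ∎

**Proof of Theorem 2.** By (4), we must show that $\mathrm{App}(J(t))=e^{-(2bt+o_p(1))\Omega}$.

For the upper bound, take the polynomial from Lemma 10 with $t_0<t$. Its empirical norm is $O(R)$, so Lemma 8(c) transfers it to $V_{J(t)}^d$ with negligible error. Let $t_0\uparrow t$ and $b'\uparrow b$.

For the lower bound, the minimizer in (3) has empirical norm at most $\|g\|_M\le2R$. By Lemma 8(b), it differs negligibly from an element of $\mathcal P_{t'}^d$ for any fixed $t'>t$. Apply Lemma 11 and let $t'\downarrow t$. ∎

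If $q$ is Gaussian, then $g$ is affine. Lemma 8(c) then shows that $\mathrm{App}(J(t))$ is negligible whp for every fixed $t>0$.

## D Optimal Error

**Proof of Theorem 3 for SSGE.** Let $q$ be non-Gaussian and fix a small $\varepsilon>0$. By (2), monotonicity, and Theorems 1 and 2, whp:

- every $J\ge J(1+\varepsilon)$ has error at least $1$;
- every $J\le J(1+\varepsilon)$ has error at least $e^{-(2b(1+\varepsilon)+o_p(1))\Omega}$;
- $J(1-\varepsilon)$ has error $e^{-(2b(1-\varepsilon)+o_p(1))\Omega}$, since its estimation error is at most $M^{-\varepsilon/2}$ and $\Omega=o(L)$;
- every $J\le J(1-2\varepsilon)$ has a larger error than $J(1-\varepsilon)$.

Letting $\varepsilon\downarrow0$ gives the rate and the location of the minimizer. For Gaussian $q$, use $J(t)$ and let $t\downarrow0$. ∎

**Proof of Theorem 3 for the Stein gradient estimator.** Write $\phi_j=\lambda_j/(\lambda_j+\eta)$ for the weights in (1). We need two bounds on the coefficients. Since $\|g\|_M\le2R$,
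$$\Big|\,\|\hat g_J\|_M-\mathrm{Est}(J)^{1/2}\Big|\le2R.\tag{7}$$
Also, $f\mapsto\mathbb E_M\partial_if$ has norm at most $1/\sigma$ on $\mathcal H$. Bessel's inequality therefore gives
$$\sum_j\hat\mu_j|\hat\beta_j|^2\le d/\sigma^2.\tag{8}$$

Fix $0<t<t'\le2$. We claim that whp, for all $\eta\ge\lambda_{J(t)}$,
$$\sum_{j>J(t')}\phi_j^2|\hat\beta_j|^2\quad\text{is negligible.}\tag{9}$$
Indeed, $\phi_j\le\hat\mu_j/\hat\mu_{J(t)}$. For $J(t')<j\le J(5)$ this ratio is negligible by Lemma 8(a), while $\sum_{j\le J(5)}|\hat\beta_j|^2\le M^5$ by Theorem 1 and (7). By (8), the terms with $j>J(5)$ contribute at most
$$\frac{\hat\mu_{J(5)}}{\hat\mu_{J(t)}^2}\cdot\frac d{\sigma^2}\le Q^{-10+4t+o_p(1)},$$
which is negligible.

*Lower bound.* If $\eta\le\lambda_{J(1+\varepsilon)}$, then $\phi_j\ge1/2$ for $j\le J(1+\varepsilon)$. Theorem 1 and (7) give $\|\hat g^{\rm St}_\eta\|_M^2\ge M^{\varepsilon/2}$, so the error exceeds $1$. For any larger $\eta$, (9) puts the estimator within negligible distance of $V_{J(1+2\varepsilon)}^d$. Its root error is then at least $\mathrm{App}(J(1+2\varepsilon))^{1/2}$ minus a negligible term. Apply Theorem 2 and let $\varepsilon\downarrow0$.

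*Upper bound.* Take $0<t_1<t_2<t_3<1$ and $\eta=\lambda_{J(t_2)}$. By Lemma 8(a), $1-\phi_j$ is negligible for $j\le J(t_1)$. For $j\le J(t_3)$, write
$$\phi_j\hat\beta_j-\bar\beta_j=\phi_j(\hat\beta_j-\bar\beta_j)-(1-\phi_j)\bar\beta_j.$$
For larger $j$, use (9). Up to a negligible term, this gives
$$\|\hat g^{\rm St}_\eta-g\|_M\le\mathrm{Est}(J(t_3))^{1/2}+\mathrm{App}(J(t_1))^{1/2}.$$
Let $t_1\uparrow1$ if $q$ is not Gaussian, and $t_3\downarrow0$ if it is. ∎

**Proof of Corollary 1.** Fix a small $\varepsilon>0$. If $J\le J(2+\varepsilon)$, then $\|\hat g_J\|_M\le M$ by Theorem 1 and (7). By Lemma 8(b), $\hat g_J$ differs negligibly on $D$ from an element of $\mathcal P_{2+2\varepsilon}^d$. Lemma 11 bounds its $L^2(q)$ squared error below by $e^{-(4b(1+\varepsilon)+o_p(1))\Omega}$.

If $J>J(2+\varepsilon)$, then $\|\hat g_J\|_M^2\ge M^{1+\varepsilon/2}$. We transfer this to $L^2(q)$ by the translation argument of Borwein & Erdélyi (2006).

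Fix $x\in\mathbb B(R_+)$ and $f\in V_M$. The function $y\mapsto e^{|y|^2/2\sigma^2}f(x+y)$ lies in the span $U$ of the $M$ functions $e^{(x^m-x)\cdot y/\sigma^2}$. Take an orthonormal basis of $U$ in $L^2(A)$, where $A=[-\frac12,\frac12]^d$. The sum of its squares has average $M$ over $A$. So there is $y_0\in A$ with $u(y_0)^2\le M\int_Au^2$ for all $u\in U$.

The space $U$ is translation invariant, and hence $u(0)^2\le M\int_{[-1,1]^d}u^2$ for all $u\in U$. On $x+[-1,1]^d$ we have $q\ge e^{-CR}q(x)$. It follows that
$$q(x)f(x)^2\le Me^{d/\sigma^2+CR}\int f^2q\le M^{1+o(1)}\int f^2q.$$
By Markov's inequality, $\mathbb E_M[1_{\mathbb B(R_+)}/q]\le L^{O(1)}$ whp. Therefore $\|f\|_M^2\le M^{1+o(1)}\int f^2q$ for all $f\in V_M$.

Thus $\int|\hat g_J|^2q\ge M^{\varepsilon/2-o(1)}$ for every $J>J(2+\varepsilon)$. Since $\int|g|^2q$ is finite, the error diverges for these $J$. Let $\varepsilon\downarrow0$ and use (4). ∎
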